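\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\renewcommand{\paragraph}[1]{\vspace{2mm}\noindent\textbf{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\Lc}{L_{\mathrm c}}
\newcommand{\Ac}{A_{\mathrm c}}
\newcommand{\REC}{\textsf{REC}}
\newcommand{\SRC}{\textsf{SRC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}

\title{Universal spectral laws for multi-level graph coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the spectrum of a randomly coarsened graph be predicted, rather than only bounded? We show that it can when every edge carries a small share of the degree of its endpoints. Multi-level random edge contraction then sends each low Laplacian eigenvalue $\lambda$ to approximately $\psi(\lambda)$, where $\psi$ depends on the algorithm and not on the graph. Merging supernodes with random neighbors until the graph is $s$ times smaller gives $\psi(\lambda)=s\lambda/(1+(s-1)\lambda)$, with no regularity assumption and with an error that is optimal up to a logarithmic factor. On regular graphs every local contraction scheme has such a law, and each level of maximal random matching applies the map $\lambda\mapsto\lambda(3-\lambda)/2$. We also find the angles between the original and the lifted eigenspaces, and prove that one smoothing step asymptotically removes them. The spectral distortion of these algorithms is thus a deterministic bias that can be undone.
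\end{abstract}

\section{Introduction}

Many widely used coarsening algorithms never look at an eigenvector. They contract edges chosen by a simple local rule, usually at random and with a preference for heavy edges, and then repeat the operation on the smaller graph. Multi-level partitioners are built in this way~\cite{hendrickson,karypis,dhillon}, as are pooling layers for graph neural networks~\cite{defferrard} and recent accelerators for clustering~\cite{pasco}.

Loukas and Vandergheynst~\cite{lv} asked what this does to the Laplacian spectrum. For one level of a randomized matching, which they called \REC, they bounded the growth of the low eigenvalues and the rotation of well-separated eigenspaces. They named two limitations of their analysis. The dependence between contracted edges confined them to Markov's inequality, and the argument stopped after one level.

Later work has mostly followed other routes. Loukas~\cite{loukas} obtained multi-level bounds in terms of a similarity constant, together with algorithms that use a target subspace to keep this constant small. Other guarantees are likewise conditional on a quality measure of the partition~\cite{jin,joly}. Li and Schild~\cite{lischild} and Bravo-Hermsdorff and Gunderson~\cite{bravo} use Laplacian solvers to balance contractions against deletions or reweightings, so that the pseudoinverse is preserved in expectation. To our knowledge, no earlier result determines the eigenvalues that the plain local algorithms produce, even after one level.

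This paper determines them, for graphs in which all transition probabilities of the random walk are small. The coarse eigenvalues satisfy $\tl_k\approx\psi(\lambda_k)$ for a \emph{transfer function} $\psi$ that is independent of the graph. In the following table, $s$ is the factor by which the number of vertices shrinks and $r=1-1/s$.
\begin{center}
\begin{tabular}{llll}
\toprule
Algorithm & Graphs & $\psi(\lambda)$ & $\psi'(0)$\\
\midrule
sequential contraction & any degrees & $s\lambda/(1+(s-1)\lambda)$ & $s$\\
one level of \REC & regular & $(1+r)\lambda-r\lambda^2$ & $1+r$\\
$\ell$ maximal matchings & regular & $\ell$-th iterate of $\lambda(3-\lambda)/2$ & $s^{\log_2(3/2)}$\\
star contraction & regular & a cubic polynomial & at most $3$\\
\bottomrule
\end{tabular}
\end{center}
Every row is an instance of $\psi(\lambda)=1-\E(1-\lambda)^{1+\Delta}$, where $\Delta$ is the typical distance between two vertices of a supernode along the contracted edges. In other words, one step of the coarse random walk acts like $1+\Delta$ steps of the original one.

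The estimates are two-sided, hold with high probability and cover multiple levels. On graphs without thin bottlenecks, such as geometric graphs, the error is relative to the eigenvalue, however small that is. For eigenspaces, the bounds of~\cite{lv} require a gap $\lambda_{K+1}-\lambda_K$ much larger than $r\sum_{k\le K}\lambda_k$. Ours require only a relative gap larger than an error that vanishes as the degree grows.

\paragraph{Paper organization.} Section~\ref{sec:coarsening} defines what it means to follow a transfer function, and Section~\ref{sec:algorithms} shows that randomized contractions do so. Sections~\ref{sec:spectrum} and~\ref{sec:clustering} derive the consequences for the spectrum and for spectral clustering. Section~\ref{sec:discussion} discusses limitations. The proofs are collected in the appendix.

\section{Graph coarsening}\label{sec:coarsening}

Let $G$ be a connected graph on $N\ge2$ vertices with symmetric weights $W=(w_{ij})$, loops allowed, and degrees $d_i=\sum_jw_{ij}$. With $D$ the diagonal degree matrix, write
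\[
P=D^{-1}W,\qquad A=D^{-1/2}WD^{-1/2},\qquad L=I-A.
\]
The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2$, and $X_k$ is the matrix of the first $k$ orthonormal eigenvectors. We set $\lambda_{N+1}=\infty$. Matrix norms are operator norms unless indicated otherwise.

\subsection{What is the coarse graph?}

A coarsening partitions the vertices into $n$ \emph{supernodes}. Put $\vol S=\sum_{i\in S}d_i$ and $w(S,S')=\sum_{i\in S,j\in S'}w_{ij}$. The $n\times N$ coarsening matrix has entries $C(S,i)=\sqrt{d_i/\vol S}$ for $i\in S$ and zero elsewhere. Then $\Pi=C^\top C$ is an orthogonal projection, and
\[
\Lc=CLC^\top
\]
is the normalized Laplacian of the graph with weights $w(S,S')$. Its eigenvalues are $\tl_1\le\dots\le\tl_n$. We write $Y_k$ for the $N\times k$ matrix of its first $k$ eigenvectors, lifted by $C^\top$.

On a regular graph this is the construction of~\cite{lv}, divided by the degree. The combinatorial Laplacian of a nearly regular graph is covered by adding loops that equalize the degrees.

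\paragraph{Graph parameters.} Our basic small parameter is
\[
\delta=\max_{i,j}P(i,j),
\]
which is $1/d_{\min}$ for an unweighted graph. For very small eigenvalues we also use $\Gamma=d_{\max}/d_{\min}$ and the least $\eta\ge\delta$ such that the effective resistance of every edge satisfies
\[
\res(i,j)\le(1+\eta)\,(1/d_i+1/d_j).
\]
That resistances in large data graphs tend to be close to $1/d_i+1/d_j$ was shown by von Luxburg, Radl and Hein~\cite{luxburg}. With $v_{ij}=D^{-1/2}(e_i-e_j)$,
\begin{equation}\label{eq:res}
\res(i,j)=v_{ij}^\top L^+v_{ij}=\frac1{d_i}+\frac1{d_j}+v_{ij}^\top Av_{ij}+v_{ij}^\top AL^+Av_{ij}.
\end{equation}
The last term is the energy of the electrical flow from $P(i,\cdot)$ to $P(j,\cdot)$. So a simple unweighted graph has $\eta=O(1/d_{\min})$ if the neighborhoods of any two adjacent vertices lie in a common subgraph with combinatorial spectral gap $\Omega(d_{\min})$. Geometric graphs on evenly spread points in a torus of fixed dimension are an example.

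\subsection{Transfer functions}

Let $\Delta$ be a nonnegative integer random variable with finite mean such that $q(\lambda)=\E(1-\lambda)^\Delta$ is nonnegative on $[0,2]$. The associated \emph{transfer function} is
\[
\psi(\lambda)=1-(1-\lambda)q(\lambda).
\]
On $[0,1]$ it increases from $0$ to $1$ and is at least $\lambda$. On $[1,2]$ it takes values in $[1,2]$. On all of $[0,2]$,
\begin{equation}\label{eq:psi}
\max\{1-q(\lambda),\lambda/2\}\le\psi(\lambda)\le\beta\lambda,\qquad\text{where }\beta=1+\E\Delta.
\end{equation}
We abbreviate $\psi_k=\psi(\lambda_k)$, $Q=q(L)$ and $\Psi=\psi(L)$.

\begin{definition}\label{def:follow}
Let $0<z\le1$, $m\le N$ and $H=\Psi+zI$. A coarsening \emph{follows $\psi$ with parameters $(\epsilon,z,m)$} if
\[
\big\|H^{-1/2}A(\Pi-Q)AH^{-1/2}X_m\big\|\le\epsilon .
\]
\end{definition}

This plays the role of restricted spectral similarity in~\cite{lv}. The projection $\Pi$ is not itself close to $Q$, but it may be so after a step of the walk on each side. The weight $H$ makes the error relative for eigenvalues above the resolution $z$.

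\section{Randomized edge contraction algorithms}\label{sec:algorithms}

\subsection{Sequential contraction}

Algorithm~\ref{alg} contracts one edge per level. Supernodes $S$ and $S'$ merge at rate
\[
\phi_{SS'}=w(S,S')\Big(\frac1{\vol S}+\frac1{\vol S'}\Big),
\]
which is the score by which Graclus ranks edges~\cite{dhillon}. On the complete graph the process is the additive coalescent~\cite{pitman}.

\begin{algorithm}[t]
\caption{Sequential Random Contraction (\SRC)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input}: a graph $G$ and a reduction factor $s\ge1$
\State Start from singletons. Every supernode carries a Poisson clock of rate one.
\For{each ring of a supernode $S$ before time $\log s$}
\State Draw a supernode $S'$ with probability $w(S,S')/\vol S$.
\State If $S'\ne S$, merge $S$ and $S'$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:src}
There is an absolute constant $c$ with the following property. Let $0<z\le1$ and suppose that
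\[
\epsilon=c\,\min\Big\{s\log N\sqrt{\delta/z},\ \ \Gamma^2(s\log N)^{7/2}\sqrt\eta\Big\}<1.
\]
With probability at least $1-N^{-2}$, the output of \SRC\ has $n=(1+O(\epsilon))N/s$ supernodes and follows
\[
\psi(\lambda)=\frac{s\lambda}{1+(s-1)\lambda},\qquad q(\lambda)=\frac1{1+(s-1)\lambda},
\]
with parameters $(\epsilon,z,N)$.
\end{theorem}

Here $\Delta$ is geometric with mean $s-1$. The same matrix $Q$ is known to be the exact mean of $\Pi$ for a different random partition, the random rooted spanning forest~\cite{avena,pilavci}.

The proof follows the lifted resolvent of the coarse graph through the rank-one updates caused by contraction, as is done for the pseudoinverse in~\cite{lischild,bravo}. Those works cancel the drift by changing edge weights. We cancel it by moving the spectral parameter, as in the method of characteristics for random matrices~\cite{soosten}.

\subsection{Local schemes on regular graphs}

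Let $G$ be regular. During the time interval $[0,T]$, \emph{marks} arrive on each non-loop edge $ij$ as a Poisson process of rate $P(i,j)$. Each mark records its time and an independent uniform label.

\begin{definition}
A \emph{local scheme} consists of $T<\infty$, an integer $b$, and a measurable, isomorphism-invariant family of admissible trees, each with at most $b$ vertices and with a time and a label on every edge. Every supernode is a tree of contracted marks. Marks are examined in order of time, and one that joins two different supernodes is contracted if and only if the resulting tree is admissible.
\end{definition}

Multi-level \REC\ with the heavy-edge potential is a local scheme. Split $[0,T]$ into levels of lengths $T_1,\dots,T_\ell$, and contract a mark if neither of its supernodes has yet merged in the current level. Level $j$ is then the algorithm of~\cite{lv} with a Poisson number of iterations, of mean about $NT_j/2$. Labels allow potentials that depend on the sizes or shapes of the supernodes.

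A scheme can also be run on the Galton--Watson tree with Poisson$(T)$ offspring and independent uniform times and labels, which we call the \emph{Poisson tree}. Let $S_o$ be the final supernode of its root. Let $\Delta$ be the distance from the root to a uniform vertex of $S_o$, and put $1/s=\E[1/|S_o|]$.

\begin{theorem}\label{thm:local}
For every local scheme, $\Delta$ is well defined and gives a transfer function $\psi$. There is $c=c(b,T)$ such that, on every regular graph, $|\E n/N-1/s|\le c\sqrt\delta$ and the following hold for $0<z\le1$ and $\chi=\min\{\delta/z,\eta\}$.
\begin{enumerate}
\item[(a)] If $\epsilon=c\sqrt{\chi\log N}<1$, the output follows $\psi$ with parameters $(\epsilon,z,N)$ with probability at least $1-N^{-2}$.
\item[(b)] For $m\le N$ and $0<p<1$, the output follows $\psi$ with parameters $(c\sqrt{\chi m/p},z,m)$ with probability at least $1-p$.
\end{enumerate}
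\end{theorem}

Part (b) does not involve $N$, so it applies to sparse graphs of large constant degree. The quantity $\chi$ acts as a leverage score, much as in spectral sparsification~\cite{spielman}.

\subsection{Matchings and stars}

\begin{corollary}\label{cor:matching}
Let $g(\lambda)=\lambda(3-\lambda)/2$, and let $g^{\circ\ell}$ be its $\ell$-th iterate.
\begin{enumerate}
\item[(a)] One level of \REC\ has $\psi(\lambda)=(1+r)\lambda-r\lambda^2$, where $r=1-1/s$.
\item[(b)] For $\ell$ levels, $\psi(\lambda)=\big(1+O_\ell(\sum_j1/T_j)\big)\,g^{\circ\ell}(\lambda)$ uniformly on $[0,1]$.
\item[(c)] Suppose each of the $\ell$ levels runs until its matching is maximal. For fixed $\ell,\epsilon,z,m$, the probability that the output follows $g^{\circ\ell}$ with parameters $(\epsilon,z,m)$ tends to one as $\delta\to0$, uniformly over regular graphs.
\item[(d)] There are local schemes that contract only stars and have arbitrarily large $s$. They satisfy $\psi(\lambda)\le3\lambda$.
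\end{enumerate}
\end{corollary}

For dense regular graphs, \cite{lv} bounds the similarity constants by a multiple of $r$. Part (a) identifies $r$ as the actual relative bias of the small eigenvalues. Parts (b) and (d) separate two families of heuristics: matchings inflate small eigenvalues by about $s^{0.585}$, whereas stars inflate them by at most $3$.

\section{The spectrum of the coarsened Laplacian}\label{sec:spectrum}

\subsection{From transfer functions to eigenvalues and eigenspaces}

The next result is deterministic. Fix $0<\gamma<1$. From now on implicit constants may depend on $\gamma$, and also on $\beta$ when $m<N$.

\begin{theorem}\label{thm:spectrum}
Suppose that a coarsening follows $\psi$ with parameters $(\epsilon,z,m)$, where $\epsilon$ is below a sufficiently small constant. Let $K<N$ satisfy $\psi_K\le1-\gamma$ and $\lambda_{m+1}\ge32(\psi_K+z)/\gamma^2$. Then $n\ge K$ and
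\begin{equation}\label{eq:values}
|\tl_k-\psi_k|=O\big(\epsilon(\psi_k+z)\big)\qquad\text{for all }k\le K.
\end{equation}
Suppose also that $\theta=\min\{\psi_{K+1},1\}$ exceeds $\psi_K$, and put
\[
\vartheta=\epsilon\,\frac{\theta+z}{\theta-\psi_K}+\sqrt{\frac{\psi_K+z}{\lambda_{m+1}}}.
\]
Then
\begin{align}
\big\|X_K^\top Y_KY_K^\top X_K-\operatorname{diag}\big(q(\lambda_1),\dots,q(\lambda_K)\big)\big\|&=O(\vartheta),\label{eq:overlap}\\
\|\sin\Theta(X_K,AY_K)\|&=O(\vartheta),\label{eq:smooth}
\end{align}
where $\Theta$ denotes the canonical angles between the column spaces.
\end{theorem}

For $m=N$ the condition on $\lambda_{m+1}$ is void and the second term of $\vartheta$ vanishes. Equation~\eqref{eq:overlap} gives the squared cosines of the angles between the original and the lifted eigenspaces. For \SRC\ they are close to $1/(1+(s-1)\lambda_k)$. Within the range of Theorem~\ref{thm:src}, alignment is therefore lost when $s$ passes $1/\lambda_k$. Equation~\eqref{eq:smooth} says that one multiplication by $A$ restores it.

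\subsection{End-to-end bounds}

\begin{corollary}\label{cor:end}
Each of the following holds with probability at least $1-1/N$, simultaneously for all $k\le n$ with $\psi_k\le1-\gamma$.
\begin{enumerate}
\item[(a)] For \SRC\ on any weighted graph,
\[
\left|\sqrt{\tl_k}-\sqrt{\frac{s\lambda_k}{1+(s-1)\lambda_k}}\right|=O\big(s\sqrt\delta\log N\big).
\]
\item[(b)] $\tl_k=(1+O(\epsilon))\,\psi_k$, provided that $\epsilon$ is sufficiently small. Here $\epsilon=\Gamma^2(s\log N)^{7/2}\sqrt\eta$ for \SRC, and $\epsilon=c(b,T)\sqrt{\eta\log N}$ for a local scheme on a regular graph.
\end{enumerate}
\end{corollary}

The original eigenvalues can thus be estimated from the coarse graph as $\psi^{-1}(\tl_k)$. Part (a) is optimal apart from its logarithm.

\begin{proposition}\label{prop:lower}
There is $c>0$ such that, for every $s\ge2$ and all large even $N$, some graph on $N$ vertices has $\psi_2\le1/2$ and, under \SRC, satisfies $\sqrt{\psi_2}-\sqrt{\tl_2}\ge cs\sqrt\delta$ with probability at least $1/2$.
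\end{proposition}

\section{Implications for spectral clustering}\label{sec:clustering}

Spectral clustering chooses the partition $\mathcal S^*$ into $K$ clusters that minimizes the k-means cost $\mathcal F(X_K,\mathcal S)=\|(I-\Pi_{\mathcal S})X_K\|_F^2$, where $\Pi_{\mathcal S}$ is the projection associated with $\mathcal S$. As in~\cite{boutsidis,lv}, we judge another partition by
\[
\operatorname{err}(\mathcal S)=\big[\mathcal F(X_K,\mathcal S)^{1/2}-\mathcal F(X_K,\mathcal S^*)^{1/2}\big]^2 .
\]

\begin{corollary}\label{cor:clustering}
Assume all the hypotheses of Theorem~\ref{thm:spectrum}. Let $\mathcal S_0$ minimize the k-means cost of $Y_K$, and let $\mathcal S_1$ minimize that of an orthonormal basis of the column space of $AY_K$. Then
\[
\operatorname{err}(\mathcal S_0)\le8\sum_{k\le K}\big(1-q(\lambda_k)\big)+O(K\vartheta),\qquad
\operatorname{err}(\mathcal S_1)=O(K\vartheta^2).
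\]
\end{corollary}

For one level of \REC, the leading term of the first bound is $8r\sum_k\lambda_k$. The corresponding bound in~\cite{lv} divides this term by $\lambda_{K+1}-\lambda_K$, which is tiny on a large geometric graph. The second bound has no term that survives as $\vartheta\to0$. This agrees with the experiment in~\cite{lv} in which a few power iterations removed most of the error.

\section{Discussion}\label{sec:discussion}

When no edge is heavy, random coarsening acts on the low spectrum as a change of time for the random walk. The shapes of the contracted trees determine the time change, so coarsening rules can be compared without reference to a particular graph.

Our analysis has two limitations. First, the degree must be large compared with the reduction factor. Proposition~\ref{prop:lower} shows that the error $s\sqrt\delta$ cannot be avoided in general, although the law might persist much further on high-dimensional graphs. Second, the constants of Theorem~\ref{thm:local} grow quickly with the number of levels, and for maximal matchings we prove convergence without a rate. It would be interesting to determine how many levels of matching the map $g$ describes.

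\appendix
\section{Appendix}

We use the matrix Freedman inequality~\cite{tropp}. Let $M_t$ be a martingale of symmetric $N\times N$ matrices with $M_0=0$, jumps of norm at most $\omega$, and predictable quadratic variation $\langle M\rangle$. Then
\begin{equation}\label{eq:freedman}
\Pr\big(\exists t:\|M_t\|\ge x,\ \|\langle M\rangle_t\|\le v\big)\le2N\exp\Big(-\frac{x^2/2}{v+\omega x/3}\Big).
\end{equation}
It is stated there in discrete time. Our martingales are compensated jump processes with bounded rates, for which it follows by discretizing time.

Since $v_{ij}^\top Av_{ij}\ge-2w_{ij}/(d_id_j)\ge-\delta(1/d_i+1/d_j)$, equation~\eqref{eq:res} gives $v_{ij}^\top AL^+Av_{ij}\le4\eta/d_{\min}$ on every edge. Also $Av_{ij}\perp\ker L$, and $H\succeq L/2$ by~\eqref{eq:psi}. Hence
\begin{equation}\label{eq:leverage}
\|H^{-1/2}Av_{ij}\|^2\le8\eta/d_{\min}\qquad\text{for every edge }ij.
\end{equation}

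\subsection{Proof of Theorem~\ref{thm:src}}

Put $\alpha_t=e^t/s$ for $0\le t\le\log s$, and $\kappa=c_0s^2\delta\log N$ for a large absolute constant $c_0$. Taking $c$ large ensures $\kappa\le1/2$. We first show that no supernode captures much of any neighborhood.

\begin{lemma}\label{lem:spread}
With probability at least $1-N^{-3}$:
\begin{enumerate}
\item[(a)] $P(i,S)\le\kappa\alpha_t^2$ for every time $t$, every vertex $i$ and every supernode $S$ present at time $t$;
\item[(b)] $n=(1+O(s\sqrt\delta\log N))N/s$;
\item[(c)] if $\Gamma^2s^5\delta\log^2N$ is below a small absolute constant, every supernode has $O(\Gamma s^2\log^2N)$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Tokens.} We adapt the rooted forests of~\cite{pitman}. Start with a token on every vertex. Each token fires at rate one, sending an arrow from its position $i$ to a vertex drawn from $P(i,\cdot)$. If the arrow leaves the supernode, the two supernodes merge and the token that fired is removed. Otherwise the token is \emph{relocated} to a fresh vertex of its supernode, chosen proportionally to degree. Every supernode holds exactly one token.

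Suppose that, given the partition, the tokens are independent and degree-proportional. The firing rate does not depend on position, and relocation restores this law. Supernodes $S,S'$ merge with surviving token at $i\in S\cup S'$ at rate $w(S,S')d_i/(\vol S\,\vol S')$. This is proportional to $d_i$ and sums to $\phi_{SS'}$. By the intertwining criterion of~\cite{rogers}, the partition process is therefore \SRC.

Let $\pi(i)$ be the head of the first arrow of the token that started at $i$. These arrows and their times are independent over $i$. Fix $t$, and call $i$ \emph{quiet} if its token has not yet fired, which has probability $p=e^{-t}$. The \emph{orbit} $i,\pi(i),\pi^2(i),\dots$, stopped at its first quiet vertex, stays in the supernode of $i$. Let $\mathcal D$ be the set of vertices whose orbit never stops. This set grows with $t$. For a vertex $o$, let $U_o$ be the set of vertices whose orbit does not stop at a vertex other than $o$. A supernode contains at most one quiet vertex, so it lies in some $U_o$. Also $\mathcal D\subseteq U_o$.

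\emph{Part (a).} The moment $\E\,P(i,U_o)^k$ is the probability that $k$ independent samples from $P(i,\cdot)$ all lie in $U_o$. Declare $o$ visited. Reveal the samples and their orbits one vertex at a time, ending each orbit when it hits a visited vertex. For the event to occur, every new vertex must be non-quiet until $k$ hits have occurred. If there are $j$ new vertices in total, each hit has conditional probability at most $(j+1)\delta$. Hence
\begin{align}
\E\,P(i,U_o)^k&\le\sum_{j\ge0}\binom{j+k-1}{k-1}(1-p)^j\big((j+1)\delta\big)^k\notag\\
&\le\frac{\delta^k}{(k-1)!}\sum_{j\ge0}\frac{(j+2k-1)!}{j!}(1-p)^j
=\frac{(2k-1)!}{(k-1)!}\frac{\delta^k}{p^{2k}}\le\Big(\frac{2k\delta}{p^2}\Big)^k.\label{eq:moment}
\end{align}
Apply Markov's inequality with $k$ a large multiple of $\log N$. Take a union bound over $i$, $o$ and the nonnegative times $\log s,\log s-1,\dots$. There are at most $N$ such times, because $\delta\ge1/N$ and $\kappa\le1/2$. Supernodes only grow, so (a) follows. We also obtain $P(i,\mathcal D)\le\kappa$ for all $i$ at the final time.

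\emph{Part (b).} The final number of quiet vertices is Binomial$(N,1/s)$ and is at most $n$. While (a) holds, every token is removed at rate at least $1-\kappa\alpha_t^2$. So, on the event (a), $n$ is bounded by a coupled Binomial$(N,\min\{1,e^\kappa/s\})$ variable. Chernoff's bound and $1/N\le\delta$ give (b).

\emph{Part (c).} Work at the final time, and call the components of the first arrows \emph{blocks}. Each block is, for some $o$, the set $V_o$ of vertices whose orbit passes through $o$. Expand $\E(\vol V_o)^k$ as a sum over $k$ starting vertices weighted by degree. Consider an orbit that passes through $h$ new vertices and then enters the previously visited set $V'$. Summed over its starting vertex, it has weight at most
\[
(1-p)^h\sum_id_iP^h(i,V')=(1-p)^h\vol V'.
\]
Thus~\eqref{eq:moment} applies with $d_{\max}$ in place of $\delta$, and with the required probability all blocks have at most $b_0=O(\Gamma s^2\log N)$ vertices.

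Generate the arrows of relocated tokens from independent rate-one Poisson streams attached to the vertices. A supernode holding a relocated token has no quiet vertex, so only streams at vertices of $\mathcal D$ are used. Condition on the first arrows. The number of stream arrows between a given block and $\mathcal D$ is Poisson with mean at most $b_0(1+\Gamma)\kappa\log s\le1/2$, because $P(j,i)\le\Gamma P(i,j)$. A supernode contains at most one block outside $\mathcal D$. It can therefore be explored from one of its blocks by steps that enter $\mathcal D$. This exploration is dominated by a Poisson$(1/2)$ branching process, whose size has an exponential tail. So every supernode contains $O(\log N)$ blocks.
\end{proof}

\paragraph{An approximate martingale.} For adjacent supernodes define the unit vector
\[
u=u_{SS'}=\sqrt{\frac{\vol S\,\vol S'}{\vol S+\vol S'}}\;D^{1/2}\Big(\frac{1_S}{\vol S}-\frac{1_{S'}}{\vol S'}\Big).
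\]
Merging $S$ and $S'$ replaces $\Pi$ by $\Pi-uu^\top$. Summing over unordered pairs gives
\begin{equation}\label{eq:sum}
\sum\phi_{SS'}\,u_{SS'}u_{SS'}^\top=\Pi L\Pi .
\end{equation}
Let $C$ be the coarsening matrix at time $t$, let $\Ac=CAC^\top$ and $\alpha=\alpha_t$, and put
\[
R=R_t=\alpha\,C^\top\big(I-(1-\alpha)\Ac\big)^{-1}C .
\]
Then $0\preceq R\preceq I$, $R_0=Q$, and $R_{\log s}$ is the final $\Pi$. A coarse eigenvalue $\lambda$ gives $R$ the eigenvalue $\alpha/(\alpha+(1-\alpha)\lambda)$. Differentiating this expression shows that between merges
\begin{equation}\label{eq:B}
\frac{dR}{dt}=B:=\frac{RLR}{\alpha},\qquad\text{and also}\qquad(1-\alpha)B=R(I-R).
\end{equation}
At a merge, the formula for the inverse of a compression to $u^\perp$ shows that $R$ decreases by $Ruu^\top R/(u^\top Ru)$. By~\eqref{eq:sum}, $R_t$ would be a martingale if $u^\top Ru$ were always $\alpha$.

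To estimate the discrepancy, assume the bound of Lemma~\ref{lem:spread}(a). For $j\ge1$, the $(S,S')$ entry of $\Ac^j$ is the geometric mean of the $j$-step coarse transition probabilities from $S$ to $S'$ and back. It therefore lies in $[0,\kappa\alpha^2]$. The same holds for $CA^2C^\top$, using two steps in $G$. The unit vector $Cu$ has two nonzero entries, of opposite signs. Expanding $R$ as a geometric series, we get
\begin{equation}\label{eq:small}
|u^\top Ru-\alpha|\le\kappa\alpha^2,\qquad\|Au\|^2\le\kappa\alpha^2 .
\end{equation}

\paragraph{Drift and jumps.} Let $Z_t=H^{-1/2}A(R_t-Q)AH^{-1/2}$. Stop the process when $\|Z_t\|>1$ or when one of the applicable bounds (a), (c) of Lemma~\ref{lem:spread} fails. Before this time $A(I-R)A\preceq2H$, because $A(I-Q)A\preceq H$ by~\eqref{eq:psi}. Since $(I-R)^2\preceq I-R$ and $\|H\|\le3$,
\begin{equation}\label{eq:stable}
\|H^{1/2}RAH^{-1/2}\|\le1+\sqrt6\le4 .
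\end{equation}
If $\alpha\le1/2$, then~\eqref{eq:B} gives $B\preceq2(I-R)$. If $\alpha>1/2$, it gives $B\preceq4RHR$. In both cases $ABA\preceq64H$. By~\eqref{eq:sum} and~\eqref{eq:small}, the drift of $R$ lies between $-2\kappa\alpha B$ and $2\kappa\alpha B$. As $\int\alpha_t\,dt\le1$, the accumulated drift of $Z$ has norm at most $128\kappa$.

A merge decreases $Z$ by a positive semidefinite matrix $J_{SS'}$ of rank one. From $Ru=\alpha u+(1-\alpha)RAu$ and~\eqref{eq:stable} we get $\|H^{-1/2}ARu\|\le4\|H^{-1/2}Au\|$. Since $u^\top Ru\ge\alpha/2$,
\[
\|J_{SS'}\|\le\frac{32}{\alpha}\|H^{-1/2}Au\|^2,\qquad\sum\phi_{SS'}J_{SS'}\preceq128I .
\]
If $\omega_t$ bounds the norms of all possible jumps at time $t$, the predictable variation is thus at most $128\int\omega_t\,dt$. There are two choices of $\omega_t$.

First, \eqref{eq:small} allows $\omega_t=32\kappa\alpha_t/z$. Its supremum and its integral are at most $\omega=32\kappa/z$.

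Second, suppose the minimum in the theorem is attained by its second term. Then Lemma~\ref{lem:spread}(c) applies, and supernodes are connected sets of at most $b_1=O(\Gamma s^2\log^2N)$ vertices. The vector $u$ is a multiple, of size at most $\sqrt{b_1d_{\max}}$, of a convex combination of the $v_{ij}$ with $i\in S$ and $j\in S'$. Each of these is a sum of at most $2b_1$ edge vectors. By~\eqref{eq:leverage} we may take $\omega_t=O(\Gamma b_1^3\eta/\alpha_t)$. Its supremum and its integral are at most $\omega=O(\Gamma^4s^7\eta\log^6N)$.

In either case~\eqref{eq:freedman} shows that, with probability at least $1-N^{-3}$, the stopped process satisfies
\[
\sup_t\|Z_t\|=O\big(\kappa+\sqrt{\omega\log N}+\omega\log N\big).
\]
For large $c$ this is at most $\epsilon<1$. On the event of Lemma~\ref{lem:spread} the process is then never stopped, and $\|Z_{\log s}\|\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

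Scale the weights so that all degrees are one. Then $A=P$. Constants in this proof depend only on $b$ and $T$. We use the Mecke formula~\cite{last}: the expectation of a sum over tuples of distinct marks equals the integral, against their intensity, of the expectation with those marks added.

\paragraph{Chains.} Fix the state at a time $t$ and call its supernodes \emph{cells}. A \emph{chain} is a path of later marks through distinct cells that can be cut into consecutive segments of at most $b$ marks, with the first marks of the segments having increasing times. The empty chain is allowed, and initial portions of chains are chains. They generalize the monotone paths used in the analysis of greedy matchings~\cite{gamarnik}.

A cell receives marks at rate at most $b$. The expected number of chains with $k$ segments that start in a given cell, or that end in a given cell, is therefore at most
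\begin{equation}\label{eq:chains}
c_1^k/k!,\qquad c_1=\sum_{j=1}^b(bT)^j .
\end{equation}

\begin{lemma}\label{lem:chain}
Consider two runs from time $t$. Suppose that their states agree outside a set $\mathcal I_0$ that is a union of supernodes in both. Suppose also that they see the same marks, except possibly for marks with both ends in $\mathcal I_0$. Then the final states agree outside a set $\mathcal I$ that is a union of supernodes in both, and each vertex of $\mathcal I$ is reached by a chain from $\mathcal I_0$.
\end{lemma}

\begin{proof}
Start with $\mathcal I=\mathcal I_0$. Whenever a mark joins $\mathcal I$ to a supernode outside it, add that supernode to $\mathcal I$. Marks with both ends outside $\mathcal I$ are treated identically in the two runs, so agreement is maintained. A chain to the inner end of the mark extends to any cell of the added supernode by one segment, consisting of this mark and at most $b-1$ marks within that supernode.
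\end{proof}

Take $t=0$, and let $\mathcal I_0$ consist of the vertices at distance at least $\rho$, in the graph of marks, from a given set $V$ of at most $b$ vertices. By the lemma and~\eqref{eq:chains}, deleting marks inside $\mathcal I_0$ changes the supernodes that meet $V$ with probability at most $b\sum_{k\ge\rho/b}c_1^k/k!$. This remains true if fixed marks are added inside $V$, since a chain can be stopped when it first reaches $V$. The same bound on the Poisson tree shows that the supernode of the root stabilizes as the depth of truncation grows. This defines $S_o$.

Now explore the marks of $G$ from $V$, breadth first, to depth $\rho$. A mark leads to any given vertex with probability at most $\delta$. The exploration can therefore be coupled with independent Poisson trees attached to the vertices of $V$. The failure probability is $O(\delta)$ times the second moment of the size of these truncated trees, so it is $O(\delta c_2^\rho)$. Take $\rho$ to be a small multiple of $\log(1/\delta)$, rounded up. Both errors are then $O(\sqrt\delta)$. Applied to single vertices, this proves the claim about $\E n$.

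\paragraph{The mean.} Let $\tau$ be a tree on $\{1,\dots,j\}$, where $j\le b$. Put times and labels on its edges and attach an independent Poisson tree to each vertex. Let $c_\tau$ be the integral, over these times and labels, of the probability that $\tau$ is a final supernode. The Mecke formula on the Poisson tree gives, for every function $h$,
\begin{equation}\label{eq:Delta}
\E\,h(\Delta)=\sum_{j\le b}\frac1{j\cdot j!}\sum_\tau c_\tau\sum_{a,a'=1}^jh(\dist_\tau(a,a')).
\end{equation}
For $|\xi|\le1$ the matrix $(\xi^{\dist_\tau(a,a')})$ is the covariance of a tree-indexed Markov chain of signs. So~\eqref{eq:Delta} shows that $q\ge0$ on $[0,2]$.

For a map $\iota$ from $\{1,\dots,j\}$ to the vertices of $G$, put $A_\iota=\prod_{aa'\in\tau}A(\iota a,\iota a')$. If $\iota$ is injective, the Mecke formula and the coupling above show that $\iota(\tau)$ is the tree of a final supernode with probability $(c_\tau+O(\sqrt\delta))A_\iota$. Hence
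\[
x^\top\E[I-\Pi]x=\sum_{j\le b}\frac1{2j\cdot j!}\sum_\tau\ \sum_{\iota\text{ injective}}\big(c_\tau+O(\sqrt\delta)\big)A_\iota\sum_{a,a'}(x_{\iota a}-x_{\iota a'})^2 .
\]
When the sum runs over all maps $\iota$,
\[
\sum_\iota A_\iota(x_{\iota a}-x_{\iota a'})^2=2x^\top\big(I-A^{\dist_\tau(a,a')}\big)x\le2b\,x^\top Lx .
\]
The non-injective maps contribute $O(\delta)x^\top Lx$. To see this, bound the square by $b$ times the sum of the squared differences along the edges of $\tau$. Fix one such edge and its image, which we may assume is not a loop. The remaining weight is the law of fewer than $b$ random walk steps, each of which hits an occupied vertex with probability at most $b\delta$. Comparison with~\eqref{eq:Delta} now gives
\begin{equation}\label{eq:mean}
\pm(\E\Pi-Q)\preceq O(\sqrt\delta)\,L .
\end{equation}

\paragraph{Concentration.} Let $F=H^{-1/2}A(I-\Pi)AH^{-1/2}$. For an edge $f$, let $A_f$ be its weight and put $F_f=H^{-1/2}Av_fv_f^\top AH^{-1/2}$. From $\|Av_f\|^2\le2\delta$, \eqref{eq:leverage} and $L\preceq2H$,
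\[
\|F_f\|\le8\chi,\qquad\sum_fA_fF_f\preceq2I .
\]
The block of $I-\Pi$ that belongs to a supernode is at most $b^2\sum_fv_fv_f^\top$, where $f$ runs over the edges of its tree.

Consider the martingale $M_t=\E[F\mid\text{marks up to time }t]-\E F$, and fix the state just before time $t$. Let $\nu(i,j)$ be the expected number of chains from the cell of $i$ to the cell of $j$. By~\eqref{eq:chains}, $\nu$ has bounded row and column sums. For edges put $\nu(e,f)=\sum_{i\in e,j\in f}\nu(i,j)$.

Suppose that a mark arrives on $e$ at time $t$. Couple the runs with and without it, and apply Lemma~\ref{lem:chain} with $\mathcal I_0$ the cells meeting $e$. The jump of $M$ is $J=J^+-J^-$, where $J^\pm\succeq0$ are the expected contributions to $F$ of the supernodes inside $\mathcal I$ in the two runs. A tree edge of such a supernode is $e$ itself, an edge contracted earlier, or a later mark. An earlier edge $f$ lies in $\mathcal I$ with probability at most $\nu(e,f)$. If a later mark on $f$ lies in $\mathcal I$, then some chain reaches an end of $f$ without using that mark, as one sees by truncation. The expected number of such marks is thus at most $TA_f\nu(e,f)$. Therefore
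\[
J^\pm\preceq\bar J_e:=b^2F_e+b^2\sum_f\nu(e,f)\big(1_{\{f\text{ contracted before }t\}}+TA_f\big)F_f .
\]
The row sums of $\nu$ give $\|\bar J_e\|=O(\chi)$. Let $\Sigma$ be the sum of $F_f$ over all marks in $[0,T]$. The column sums give $\sum_eA_e\bar J_e\preceq O(1)(I+\Sigma)$. Since $J^2\preceq2(J^+)^2+2(J^-)^2\preceq O(\chi)\bar J_e$, we conclude that
\[
\|J\|=O(\chi),\qquad\langle M\rangle_T\preceq O(\chi)(I+\Sigma).
\]

As $\E\Sigma\preceq2TI$, we have $\E M_T^2\preceq O(\chi)I$ and hence $\E\|M_TX_m\|_F^2=O(\chi m)$. Markov's inequality, \eqref{eq:mean} and $\delta\le\chi$ give (b).

For (a) we may assume $\chi\log N\le1$. Applied to the compensated sum defining $\Sigma$, inequality~\eqref{eq:freedman} gives $\|\Sigma\|=O(1)$ with probability at least $1-N^{-3}$. Applied to $M$, it then gives $\|M_T\|=O(\sqrt{\chi\log N})$ outside a further event of probability $N^{-3}$. With~\eqref{eq:mean}, this proves (a). \qed

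\subsection{Proof of Corollary~\ref{cor:matching}}

(a) Here $\Delta\in\{0,1\}$ and $\Pr(\Delta=1)=\frac12\Pr(|S_o|=2)=r$.

(b) By the coupling in the previous proof, the law of $S_o$ can be computed on the complete graph $A=\mathbf 1\mathbf 1^\top/N$ as $N\to\infty$. There, $k$ unmatched supernodes produce a merge at rate at least $\binom k2/N$. So the expected number left at the end of level $j$ is at most $1+N/T_j$. In the limit, all but a fraction $O_\ell(\sum_j1/T_j)$ of the vertices lie in supernodes of full size $2^\ell$.

Given the sequence of partitions, the ends of the contracted edges are independent and uniform in their supernodes. Let $\Delta_j$ be the distance between two uniform vertices of a full supernode of level $j$. With equal probabilities, $1+\Delta_{j+1}$ is a copy of $1+\Delta_j$ or the sum of two independent copies. The generating functions of $1+\Delta_j$ thus satisfy $f_{j+1}=(f_j+f_j^2)/2$ with $f_0(\xi)=\xi$, which gives $1-f_\ell(1-\lambda)=g^{\circ\ell}(\lambda)$. The laws of $\Delta$ and $\Delta_\ell$ differ by $O_\ell(\sum_j1/T_j)$ in total variation, and $1-(1-\lambda)^{1+\Delta}\in[\lambda,2^\ell\lambda]$ on $[0,1]$. This proves (b). It also shows that $q$ converges uniformly on $[0,2]$ as all $T_j\to\infty$.

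(c) Couple the maximal run with a run whose levels are cut off at times $T_1,\dots,T_\ell$, and let $\Pi'$ be the projection of the latter. In the cut-off run, flag a supernode when it ends a level unmatched or when a mark joins it to a flagged supernode. Flags persist under merging. As in Lemma~\ref{lem:chain}, the two runs agree outside the flagged set $\mathcal I$.

During level $j$, the expected flagged fraction is multiplied by at most $c(\ell,T_j)$, by~\eqref{eq:chains}. At the end of the level it increases by at most $2^\ell/T_j+o(1)$ as $\delta\to0$. Choosing $T_\ell,T_{\ell-1},\dots,T_1$ large in this order makes the final fraction as small as we wish. At a mark, flags are updated using only the two supernodes involved. So Lemma~\ref{lem:chain} and the coupling with the Poisson tree apply to flagged states as well, and $\Pr(i\in\mathcal I)$ is the same for all $i$ up to $o(1)$.

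Hence $\E\|(\Pi-\Pi')x\|^2\le\sum_ix_i^2\Pr(i\in\mathcal I)$ is arbitrarily small, uniformly over $\|x\|\le1$. Apply this to the $m$ columns of $AX_m$, and combine it with Theorem~\ref{thm:local}(b) and the convergence of $q$.

(d) Admit the stars with at most $b$ vertices whose earliest mark has time at most $t_0$. Then $\Delta\le2$, so $\psi(\lambda)\le3\lambda$. On a large complete graph and for small $t_0$, between $Nt_0/3$ and $Nt_0$ stars are founded with high probability. If $b\ge6/t_0$, at most $Nt_0/6$ of them can be full. Every singleton is then absorbed at rate at least $t_0/6$ after time $t_0$. Thus $1/s\le t_0+e^{-t_0(T-t_0)/6}$, which can be made arbitrarily small. \qed

\subsection{Proof of Theorem~\ref{thm:spectrum}}

Write $E=A(\Pi-Q)A$, $\|x\|_H^2=x^\top Hx$ and $h_k=\psi_k+z$. The hypotheses imply $m\ge K$ and $|y^\top Ex|\le\epsilon\|y\|_H\|x\|_H$ for all $y$ and all $x\in\operatorname{span}X_m$. We will use the identity
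\begin{equation}\label{eq:identity}
A\Pi A=A(I-\Psi)+E .
\end{equation}

\paragraph{Upper bound.} Let $k\le K$, let $x\in\operatorname{span}X_k$ be a unit vector, and put $y=\Pi Ax$. Since $1-\lambda_k\ge1-\psi_k\ge\gamma$, identity~\eqref{eq:identity} gives $\|y\|^2\ge\gamma^2-2\epsilon\ge\gamma^2/2$. Next,
\[
\|(I-\Pi)Ax\|^2=x^\top A(I-Q)Ax-x^\top Ex\le2h_k,
\]
so $\|y\|_H\le(1+\sqrt6)\sqrt{h_k}\le4\sqrt{h_k}$. Using~\eqref{eq:identity} repeatedly,
\begin{align*}
y^\top Ly&=y^\top A\Psi x-y^\top Ex\\
&=x^\top A(I-\Psi)\Psi x+x^\top E\Psi x-y^\top Ex\le\psi_k\|y\|^2+6\epsilon h_k .
\end{align*}
The vectors $y$ span a $k$-dimensional subspace of the range of $\Pi$. Hence $n\ge k$ and $\tl_k\le\psi_k+12\epsilon h_k/\gamma^2$. In particular $\tl_k\le\min\{2h_k,1-\gamma/2\}$.

\paragraph{Lifted eigenvectors.} Now let $y\in\operatorname{span}Y_k$ be a unit vector. Then
\begin{equation}\label{eq:lifted}
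\|Ay\|\ge\frac\gamma2,\qquad\|(I-X_mX_m^\top)Ay\|^2\le\frac{2h_k}{\lambda_{m+1}}\le\frac{\gamma^2}{16},\qquad\|y\|_H^2=O(h_k).
\end{equation}
The first two claims follow from $y^\top Ly\le\tl_k$. For $m<N$ the third follows from $\Psi\preceq\beta L$. For $m=N$ we use $\Psi\preceq I-A^2Q+2L$, which is checked separately for $\lambda\le1$ and $\lambda>1$. Since
\[
y^\top(I-A^2Q)y=1-\|\Pi Ay\|^2+y^\top Ey\le2\tl_k+\epsilon\|y\|_H^2,
\]
we obtain $(1-\epsilon)\|y\|_H^2\le4\tl_k+z$.

Let $\widetilde\Lambda_k=\operatorname{diag}(\tl_1,\dots,\tl_k)$. From $\Pi AY_k=Y_k(I-\widetilde\Lambda_k)$ and~\eqref{eq:identity},
\begin{equation}\label{eq:sylvester}
H\,AY_k=AY_k(\widetilde\Lambda_k+zI)+EY_k .
\end{equation}
We treat this Sylvester equation as in~\cite{davis}. Let $X'$ consist of columns of $X_m$ whose values $\psi_j$ are all at least some $\theta'>\tl_k$. Multiplying~\eqref{eq:sylvester} by $X'^\top H^{-1}$ and using~\eqref{eq:lifted} gives
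\[
\|X'^\top AY_k\|\le\frac{\tl_k+z}{\theta'+z}\|X'^\top AY_k\|+O\Big(\epsilon\sqrt{\frac{h_k}{\theta'+z}}\Big),
\]
and therefore
\begin{equation}\label{eq:residual}
\|X'^\top AY_k\|=O\Big(\frac{\epsilon\sqrt{h_k(\theta'+z)}}{\theta'-\tl_k}\Big).
\end{equation}

\paragraph{Lower bound.} Suppose $\tl_k<\psi_k$. Let $X'$ consist of columns $k,\dots,m$, and take $\theta'=\psi_k$. Some unit vector $y\in\operatorname{span}Y_k$ has $X_{k-1}^\top Ay=0$. By~\eqref{eq:lifted}, $\|X'^\top Ay\|\ge\gamma/4$. Now~\eqref{eq:residual} gives $\psi_k-\tl_k=O(\epsilon h_k)$, which completes~\eqref{eq:values}.

\paragraph{Eigenspaces.} We may assume that $\vartheta$ is small, since the claims are trivial otherwise. Then $\theta-\tl_K\ge(\theta-\psi_K)/2$. Apply~\eqref{eq:residual} with $k=K$, columns $K+1,\dots,m$ and $\theta'=\theta$. With~\eqref{eq:lifted} this gives
\[
\|(I-X_KX_K^\top)AY_K\|=O(\vartheta).
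\]
The singular values of $AY_K$ are at least $\gamma/2$, so~\eqref{eq:smooth} follows.

Put $M=X_K^\top Y_K$, $A_K=X_K^\top AX_K$ and $\Psi_K=X_K^\top\Psi X_K$. The last display gives
\begin{equation}\label{eq:gram}
I-\widetilde\Lambda_K=Y_K^\top AY_K=M^\top A_KM+O(\vartheta),
\end{equation}
so $\|M^{-1}\|=O(1)$. Multiplying~\eqref{eq:sylvester} by $A_K^{-1}X_K^\top$ gives $M\widetilde\Lambda_K=\Psi_KM+O(\epsilon)$. Finally, multiply~\eqref{eq:gram} by $M$ on the left and by $M^{-1}A_K^{-1}$ on the right. The result is $MM^\top=(I-\Psi_K)A_K^{-1}+O(\vartheta)$, which is~\eqref{eq:overlap}. \qed

\subsection{Proofs of Corollaries~\ref{cor:end} and~\ref{cor:clustering}}

For Corollary~\ref{cor:end}(a), put $\zeta=s\sqrt\delta\log N$. We may assume that $\zeta$ is small. Then $\operatorname{tr}A\le N\delta$ gives $\lambda_N\ge1-\delta$, so every relevant $k$ is less than $N$. For each such $k$, apply Theorems~\ref{thm:src} and~\ref{thm:spectrum} with $z=\max\{\psi_k,c'\zeta^2\}$, where $c'$ is a large constant. This gives $|\tl_k-\psi_k|=O(\zeta\sqrt z)$, which implies the claim for either value of $z$. Take a union bound over $k$. For (b), use $z=\min\{\lambda_2,1\}$, so that $\psi_k+z\le2\psi_k$ for $k\ge2$.

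For Corollary~\ref{cor:clustering} we follow~\cite{boutsidis,lv}. If $\widehat X$ has $K$ orthonormal columns, some orthogonal matrix $U$ satisfies $\|X_K-\widehat XU\|_F^2\le2\|\sin\Theta(X_K,\widehat X)\|_F^2$. The function $\mathcal F(\cdot,\mathcal S)^{1/2}$ is $1$-Lipschitz in the Frobenius norm and unchanged by right multiplication by $U$. So the minimizer for $\widehat X$ has error at most $8\|\sin\Theta(X_K,\widehat X)\|_F^2$. For $\mathcal S_0$ take the trace in~\eqref{eq:overlap}, and for $\mathcal S_1$ use~\eqref{eq:smooth}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\sigma\in\{\pm1\}^N$ have sum zero, let $\lambda=as/N$ for a small absolute constant $a$, and put $w_{ij}=(1+(1-\lambda)\sigma_i\sigma_j)/N$. Then $\delta\le2/N$, $\lambda_2=\lambda$ and $N\psi_2\to as^2$ as $N\to\infty$. Since $A$ has rank two, whenever $n\ge2$ we have
\[
\tl_2=1-(1-\lambda)\|\Pi\sigma\|^2/N\le\lambda+\|(I-\Pi)\sigma\|^2/N .
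\]

Use the construction of Lemma~\ref{lem:spread}. Say that an arrow \emph{crosses} if its ends have different signs. The expected number of crossing first arrows is at most $as/2$. Let $\mathcal B$ be the set of vertices whose orbit uses one. As $N\to\infty$, $|\mathcal B|$ converges in law to the total size of a Poisson number, of mean at most $as/2$, of independent Poisson$(1-1/s)$ branching processes. The size $X$ of each satisfies $\Pr(X>x)=O(x^{-1/2})$, by comparison with the critical case. Hence $\E\min\{X/x,1\}=O(x^{-1/2})$ for all $x>0$. Markov's inequality gives $|\mathcal B|\le c_3a^2s^2$ with limiting probability at least $3/4$, where $c_3$ is absolute.

An orbit meets itself with probability $O(s^2\delta)$. Therefore $\E|\mathcal D|=O(s^2)$, and with probability $1-o(1)$ no crossing first arrow starts in $\mathcal D$, so that $\mathcal B\cap\mathcal D=\emptyset$. Also with probability $1-o(1)$, no stream arrow from $\mathcal D$ crosses or ends in $\mathcal B$. On these events, $\sigma$ is constant on $S\setminus\mathcal B$ for every supernode $S$, which gives $\|(I-\Pi)\sigma\|^2\le4|\mathcal B|$. For $a\le1/(16c_3)$ we conclude that
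\[
N\tl_2\le as+4c_3a^2s^2\le\tfrac34as^2 .
\]
Comparison with $N\psi_2\to as^2$ proves the claim. \qed

\end{document}
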